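# Tight Lower Bounds for the Last Iterate of SGD on Almost Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case last-iterate rate of constant-stepsize SGD in the smooth interpolation regime when the objective is convex but the sampled losses may be slightly nonconvex. Suppose the losses are sampled i.i.d. and have curvature in $[-\rho,\beta]$. For every fixed $\rho>0$ and stepsize $\eta\le 1/\beta$, the worst-case risk after $T$ steps is $\Theta\big(T^{-1+\beta\eta/(2-\beta\eta)}\big)$. This exponent appears as an intermediate upper bound in Attia et al. (2025), and we show that it is attained. In particular, the worst-case risk does not decay at the greedy stepsize $\eta=1/\beta$. Above that stepsize it grows exponentially. Exactly convex losses, in contrast, admit the rate $\widetilde O(1/T)$ for all $\eta<2/\beta$. We also locate the transition between the two cases: for $\eta\le1/\beta$, negative curvature multiplies both the optimization term and the noise term by $(1+\rho T/\beta)^{\beta\eta/(2-\beta\eta)}$, up to a factor polylogarithmic in $\beta/\rho$.

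## 1 Introduction

This paper concerns the limits of last-iterate guarantees for Stochastic Gradient Descent (SGD). The problem is
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{z\sim\mathcal Z}[f(x;z)],$$
with nonnegative $\beta$-smooth losses and a convex objective $F$. From a point $x_1$, the algorithm draws i.i.d. samples $z_t$ and iterates
$$x_{t+1}=x_t-\eta\nabla f(x_t;z_t).$$
In the *interpolation regime*, one point $x^\star$ has zero loss on every sample. In the *low-noise regime*, $\min F$ is small.

Under interpolation, the average iterate converges at rate $O(1/T)$ for every $\eta<1/\beta$ (Srebro et al., 2010). The argument needs convexity of $F$ only (see also Vaswani et al., 2019). For the last iterate, Attia et al. (2025) proved the rate $O(T^{-1+\beta\eta/2})$ when every loss is convex. Schliserman and Koren (2026) improved this to $\widetilde O(1/T)$ under the same assumption. The stepsize-dependent exponent might therefore seem to be an artifact of the earlier analysis.

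That analysis, however, has two stages. Steps (i)–(ii) in the proof outline of Attia et al. give
$$\mathbb E F(x_T)=O\Big(T^{-1+\frac{\beta\eta}{2-\beta\eta}}\Big),\tag{1}$$
and, on inspection, need only the assumptions used for the average iterate. Their later steps, and the improvement of Schliserman and Koren, use convexity of each individual loss. Can (1) be improved without it?

In this work, we show that it cannot, even when the negative curvature of each loss is an arbitrarily small fixed fraction of $\beta$.

**Table 1. Worst-case risk of i.i.d. SGD under interpolation, for convex $F$.** Only the dependence on $T$ is shown, and $\gamma=\beta\eta$.

| Curvature of the losses | Stepsize | Reference | Iterate | Rate |
|---|---|---|---|---|
| $[0,\beta]$ | $\gamma<2$ | Attia et al. (2025) | Last | $O(T^{-1+\gamma/2})$ |
| | $\gamma<2$ | Schliserman and Koren (2026) | Last | $O(\log^3T/T)$ |
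| $[-\rho,\beta]$, fixed $\rho>0$ | $\gamma<1$ | Standard (Section 3.1) | Average | $O(1/T)$ |
| | $\gamma<1$ | Argument for (1) | Last | $O(T^{-1+\gamma/(2-\gamma)})$ |
| | $\gamma<1$ | **This paper** | Last | $\Omega(T^{-1+\gamma/(2-\gamma)})$ |
| | $\gamma=1$ | **This paper** | Last | $\Theta(1)$ |
| | $1<\gamma<2$ | **This paper** | Last | $e^{\Theta(T)}$ |

### 1.1 Summary of contributions

Write $\epsilon=\rho/\beta$ and $a=\beta\eta/(2-\beta\eta)$.

(i) For $\eta\le1/\beta$, we construct interpolating finite sums on which the last iterate has risk $\Omega((\epsilon T)^a/T)$ with high probability. For fixed $\epsilon$, this matches (1) up to a constant. To our knowledge, the best previous lower bound for this class was the classical $\Omega(1/T)$.

(ii) In the low-noise regime, we show that SGD started at the optimum can reach excess risk $\Omega((\epsilon T)^a\min F)$. Thus no constant stepsize keeps the risk bounded on all instances.

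(iii) For $1/\beta<\eta<2/\beta$, we obtain both bounds with $e^{\Omega(\epsilon T)}$ in place of $(\epsilon T)^a$. Any fixed amount of negative curvature therefore lowers the stability threshold from $2/\beta$ to $1/\beta$.

(iv) We prove upper bounds with the same dependence on $\epsilon T$.

**Open problems.** For $\eta\le1/\beta$, our bounds differ by a factor of at most $O(\log^3(e/\epsilon))$. For larger stepsizes, we do not identify the constant in the exponential. Our instances have dimension polynomial in $T$, and we do not know the rate in fixed dimension.

### 1.2 Related work

**Last iterates under interpolation.** Varre et al. (2021) obtained fast rates for least squares. Dereziński and Dong (2026) proved the optimal $O(1/T)$ rate for quadratics, including at the greedy stepsize. General smooth convex losses were treated by Attia et al. (2025), Garrigos et al. (2025), and Schliserman and Koren (2026). Our upper bound combines existing techniques. On long time scales it uses the comparator of Zamani and Glineur (2023) with a shift of the weights of Attia et al. On short time scales it adapts the multiscale coupling of Schliserman and Koren, followed by the suffix argument of Shamir and Zhang (2013).

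**Last-iterate lower bounds.** For Lipschitz objectives, logarithmic losses of the last iterate were established by Harvey et al. (2019), Zamani and Glineur (2023), Kornowski and Shamir (2026), and Beretta et al. (2026). From Harvey et al. we take the idea of opening a new coordinate at every step. Here the noise must also vanish at the optimum and come from a fixed distribution of smooth, nearly convex functions.

**Convex sums of nonconvex losses.** This class is standard in variance reduction (Shalev-Shwartz, 2016). Allen-Zhu and Yuan (2016) study it with separate upper and lower curvature bounds, as we do.

## 2 Last-iterate lower bounds in low-noise regimes

We first define the class of instances, then state the results and outline the construction.

**Problem setup.** Let $0\le\rho\le\beta$. A *$(\beta,\rho)$-instance* is a distribution over nonnegative differentiable losses satisfying
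$$-\tfrac\rho2\|y-x\|^2\le f(y;z)-f(x;z)-\langle\nabla f(x;z),y-x\rangle\le\tfrac\beta2\|y-x\|^2,$$
whose mean $F$ is finite, convex, and has a minimizer $x^\star$. Such losses are $\beta$-smooth. They are convex if $\rho=0$, while $\rho=\beta$ allows all nonnegative $\beta$-smooth losses. Throughout,
$$\gamma=\beta\eta,\qquad \epsilon=\rho/\beta,\qquad a=\frac{\gamma}{2-\gamma},\qquad D=\|x_1-x^\star\|,\qquad F^\star=F(x^\star).$$
Nonnegativity and smoothness give the self-bounding property
$$\|\nabla f(x;z)\|^2\le2\beta f(x;z).\tag{2}$$
As in Srebro et al. (2010), we measure noise by $F^\star$. By (2), $\sigma_\star^2:=\mathbb E\|\nabla f(x^\star;z)\|^2\le2\beta F^\star$, so our lower bounds also hold with $\sigma_\star^2/(2\beta)$ in place of $F^\star$ on their right-hand sides.

Unless stated otherwise, the positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on $\gamma$. They may change from line to line.

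### 2.1 Main results

Our first theorem covers all stepsizes up to the greedy one.

**Theorem 1 (lower bound for $\eta\le1/\beta$).** *Let $\gamma\in(0,1]$, $\epsilon\in(0,1]$, $T\ge C/\epsilon$ and $\zeta\in(0,1)$.*

*(i) For every $D>0$, there is a $(\beta,\rho)$-instance with $F^\star=0$ on which, with probability at least $1-\zeta$,*
$$F(x_T)\ge c\,(\epsilon T)^a\,\frac{\beta D^2}{T}.$$

*(ii) For every value $F^\star>0$, there is a $(\beta,\rho)$-instance with $x_1=x^\star$ on which, with probability at least $1-\zeta$,*
$$F(x_T)-F^\star\ge c\,(\epsilon T)^aF^\star.$$

*In particular, when $\eta=1/\beta$, the bound in (i) is $c\rho D^2$.*

Beyond the greedy stepsize, the amplification is exponential.

**Theorem 2 (lower bound for $\eta>1/\beta$).** *For $\gamma\in(1,2)$, parts (i) and (ii) of Theorem 1 hold with $e^{c\epsilon T}$ in place of $(\epsilon T)^a$.*

The next result shows that these forms of growth are the correct ones.

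**Theorem 3 (upper bound).** *Let $n=\min\{T,\lfloor1/\epsilon\rfloor\}$, with $n=T$ if $\epsilon=0$. On every $(\beta,\rho)$-instance,*
$$\mathbb EF(x_T)\le C\ln^3(en)\Big(\frac{\beta D^2}{T}+F^\star\Big)\cdot\begin{cases}(1+\epsilon T)^a,&0<\gamma\le1,\\ e^{C\epsilon T},&1<\gamma<2.\end{cases}$$

For fixed $\epsilon>0$ the logarithm is bounded, so Theorems 1 and 3 agree up to constants. For example, at $\eta=1/(2\beta)$ the worst-case rate under interpolation is $\Theta(T^{-2/3})$.

The theorems also measure how much nonconvexity the known guarantees tolerate. Up to logarithmic factors, the $1/\sqrt T$ greedy rate of Attia et al. survives exactly when $\rho\lesssim\beta/\sqrt T$. The $1/T$ rate of Schliserman and Koren survives exactly when $\rho\lesssim\beta/T$.

### 2.2 Proof outline

We describe the construction for Theorem 1 informally, with $\beta=1$. Full proofs are in Section 4.

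**Starting point: a weighted $\ell_1$ objective.** Suppose $F(x)=\sum_iw_i|x_i|$. Let $L$ be its current value, which we call the *level*, and let $S$ be the squared norm of its gradient. A gradient step lowers $L$ by $\gamma S$. By (2), the noise may have norm about $\sqrt{2L}$. If it lands on an untouched coordinate of weight $w$, then
$$\Delta L=\gamma\big(w\sqrt{2L}-S\big),\qquad\Delta S=w^2.$$

**Step (i): choosing the weights.** A larger weight raises the level more, but strengthens every later gradient step. The ratio $\Delta L/\Delta S$ is maximized at $w=S\sqrt{2/L}$, where $\Delta L/L=(\gamma/2)\,\Delta S/S$. Hence $S\propto L^{2/\gamma}$ and $\Delta L\propto L^{2/\gamma}$. The solution of the corresponding differential equation is $L\propto(T-t)^{-a}$, which explains the exponent.

**Step (ii): generating the noise by i.i.d. sampling.** A loss cannot depend on $t$, but it can depend on the level. We use many blocks $x^i$, each with coordinates of all the required weights. For a random block $i$ and sign $s$, the loss is roughly $\frac12\|x^i+s\,b(L)\|^2$. Here $b(L)$ has norm $\sqrt{2L}$ and points toward the weight needed at level $L$. Averaging over $s$ removes the direction of $b$ and leaves a convex function.

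**Step (iii): bounding the negative curvature.** With $\tau$ steps remaining, $S/L$ is of order $1/\tau$. After the objective is smoothed, the dependence of $b$ on $x$ contributes curvature of about this order. The growth can therefore continue until $\tau\approx1/\epsilon$, for a total amplification of $(\epsilon T)^a$.

**Step (iv): making the errors summable.** A fixed relative error per step would change the exponent. We choose a smoothing whose curvature vanishes at low levels. This allows a relative error of $O(L^{1/6})$ at level $L$, which is summable over dyadic levels.

## 3 Extensions and implications

### 3.1 Separation from the average iterate

Take $\beta=1$, and write $F_t=\mathbb EF(x_t)$ and $u_t^2=\mathbb E\|\nabla f(x_t;z_t)\|^2\le2F_t$. For any $y$ determined by $z_1,\dots,z_{t-1}$, convexity of $F$ gives
$$\mathbb E\|x_{t+1}-y\|^2\le\mathbb E\|x_t-y\|^2-2\gamma\big(F_t-\mathbb EF(y)\big)+\gamma^2u_t^2.\tag{3}$$
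For $\gamma<1$, summing with $y=x^\star$ shows that the average iterate $\bar x$ satisfies
$$\mathbb EF(\bar x)-F^\star\le\frac{D^2}{2\gamma(1-\gamma)T}+\frac{\gamma F^\star}{1-\gamma},$$
whatever the value of $\rho$. Theorem 1 thus separates the last iterate from the average by a power of $T$.

The separation persists when $\gamma=1$ and $F^\star=0$. Smoothness and convexity give $\langle\nabla F(x),x-x^\star\rangle\ge F(x)+\frac12\|\nabla F(x)\|^2$. Hence $\mathbb E\|x_t-x^\star\|^2$ drops by at least $\mathbb E\|\nabla F(x_t)\|^2$ at step $t$. Since $F(x)\le\|\nabla F(x)\|\|x-x^\star\|$, Cauchy–Schwarz yields $\mathbb EF(\bar x)\le D^2/\sqrt T$. The last iterate can nevertheless have risk $c\rho D^2$.

### 3.2 Weak growth and without-replacement SGD

Our interpolating instances satisfy the weak growth condition $\mathbb E\|\nabla f(x;z)\|^2\le2\beta(F(x)-F^\star)$ of Vaswani et al. (2019). Their $O(1/T)$ guarantee for convex objectives therefore does not extend to the last iterate at any constant stepsize.

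Theorems 1 and 2 also hold for sampling without replacement. The instances are finite sums, and the only probabilistic step, in Lemma 3, is valid for both schemes.

### 3.3 Unbounded risk on a single instance

In infinite dimension, the instance need not depend on the horizon.

**Corollary 4.** *For all $\gamma,\epsilon\in(0,1]$, there is a $(\beta,\rho)$-instance on $\ell_2$ with $F^\star\le1$ on which SGD started at $x^\star$ satisfies, almost surely,*
$$F(x_T)-F^\star\ge c\,(\epsilon T)^a/\log^2T$$
*for all sufficiently large powers of two $T$.*

*Proof.* For each large $j$, let $f_j$ be the instance constructed for Theorem 1(ii) with horizon $2^j$ and $F^\star=\zeta=j^{-2}$. It has minimizer $0$ and $f_j(0;z)=j^{-2}$ for all $z$. By (2) and smoothness, $f_j(x;z)\le2j^{-2}+\beta\|x\|^2$. The sum of the $f_j$ over orthogonal subspaces, with independent samples, is therefore finite. It inherits the curvature bounds, and SGD acts separately on each subspace. The Borel–Cantelli lemma completes the proof. ∎

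## 4 Proofs

We take $\beta=1$, so that $\eta=\gamma$ and $\rho=\epsilon$. Replacing $f(x;z)$ by $r^2f(x/r;z)$ and $x_1$ by $rx_1$ preserves curvature, and multiplies $D^2$, $F^\star$ and $F(x_T)$ by $r^2$. It therefore suffices to prove each lower bound for one positive value of $D$ or $F^\star$.

### 4.1 Almost convex losses with a convex mean

Both lower bounds use the same family. Fix an integer $M$, a finite set $\mathcal K\subset\mathbb Z$ of *types*, positive weights $w_\circ$ and $(w_k)_{k\in\mathcal K}$, and $\lambda>0$. A point consists of blocks,
$$x=(x^0,x^1,\dots,x^M)\in\mathbb R\times(\mathbb R^{\mathcal K})^M.$$
Define the norm $N=\sum_{i=0}^MN^i$, where
$$N^0(x)=w_\circ|x^0|,\qquad N^i(x)=\Big(\sum_kw_k^2(x^i_k)^2\Big)^{1/2}\quad(i\ge1).$$
Its smoothed version is
$$\Phi(x)=\min_r\{N(x-r)+\omega(r)\},\qquad\omega(r)=\sqrt{1+\lambda^2\|r\|^4}-1.$$
Let $\ell(L)=\lambda\min\{1,\sqrt{2L}\}$. A number $\bar w_i\ge0$ is a *cap* for block $i$ at $x$ if it is at least the weight of every nonzero coordinate of $x^i$.

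**Lemma 1.** *The function $\Phi$ is convex and $6\lambda$-smooth, and $0\le\Phi\le N$. Moreover:*

*(a) $\|\nabla\Phi\|^2\le8\ell(\Phi)\Phi$. Along any line with direction $q$, the second derivative of $\Phi$ lies in $[0,6\ell(\Phi)\|q\|^2]$ almost everywhere.*

*(b) $\nabla\Phi(x)$ vanishes on the zero coordinates of $x$. Its $i$-th block has norm at most any cap $\bar w_i$.*

*(c) For any set $B$ of blocks with caps $\bar w_i$, and $S=\sum_{i\in B}\bar w_i^2$,*
$$\Phi(x)\ge\sum_{i\in B}N^i(x)-\max\{S/\lambda,(S/\lambda)^{2/3}\}.$$

*Proof.* Write $\omega(r)=h(v)$ with $v=\lambda\|r\|^2$ and $h(v)=\sqrt{1+v^2}-1$. For $v\ge0$, the function $h$ is convex and increasing, and
$$h'\le\min\{1,\sqrt{2h}\},\qquad vh'\le2h,\qquad vh''\le h',\qquad h\ge\tfrac13\min\{v,v^2\}.$$
Thus $\omega$ is convex, with
$$\|\nabla\omega\|^2=4\lambda v(h')^2\le8\ell(\omega)\omega,\qquad\nabla^2\omega\preceq\lambda(2h'+4vh'')I\preceq6\ell(\omega)I.$$
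The infimal convolution $\Phi$ is convex and nonnegative, and taking $r=0$ gives $\Phi\le N$. If $r$ attains the minimum at $x$, then $\omega(r)\le\Phi(x)$ and
$$\Phi(x+q)-\Phi(x)\le\omega(r+q)-\omega(r)\quad\text{for all }q.$$
Together with convexity, this shows that $\nabla\Phi(x)=\nabla\omega(r)$ and that $\Phi$ is $6\lambda$-smooth. It also bounds the second derivative in direction $q$, where it exists, by $q^\top\nabla^2\omega(r)q$. This proves (a).

The first claim in (b) holds because $\Phi$ is even in each coordinate. Next, $\Phi(x+q)\le\Phi(x)+N(q)$, so $\langle\nabla\Phi(x),q\rangle\le N(q)$. Taking $q$ to be the $i$-th block of $\nabla\Phi(x)$ gives $\|q\|^2\le\bar w_i\|q\|$.

For (c), discard the blocks outside $B$ and the coordinates where $x$ vanishes. The triangle and Cauchy–Schwarz inequalities give
$$N(x-r)\ge\sum_{i\in B}N^i(x)-\sqrt S\,\|r\|.$$
Finally, $\sup_{v\ge0}\{\sqrt{Sv/\lambda}-\frac13\min\{v,v^2\}\}\le\max\{S/\lambda,(S/\lambda)^{2/3}\}$. ∎

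We now define the noise. Fix a $C^\infty$ function $\varphi$ that is positive on $(-1,1)$, vanishes elsewhere, and satisfies $\sum_{k\in\mathbb Z}\varphi(\cdot-k)^2=1$. One is obtained by normalizing a smooth bump. Given a smooth monotone $\vartheta:(0,\infty)\to\mathbb R$, set
$$b_k(L)=\sqrt{2L}\,\varphi(\vartheta(L)-k),\qquad b_k(0)=0.$$
An integer $k$ is *active* at level $L>0$ if $|\vartheta(L)-k|<1$. At most two integers are active. We have $\sum_{k\in\mathcal K}b_k(L)^2\le2L$, with equality if all active integers belong to $\mathcal K$.

Choose an offset $\nu\ge0$ and numbers $\Lambda_k>0$ and $\delta_k\in(0,\frac12]$. Let $\kappa_k=1/(1+2\delta_k)$ and $R_k=2\sqrt{\Lambda_k}/\delta_k$. For $z=(i,s)$ uniform on $[M]\times\{\pm1\}$, define
$$f(x;z)=L+\sum_{k\in\mathcal K}\kappa_k\Big[\tfrac12(x^i_k)^2+s\,R_k\sin(x^i_k/R_k)\,b_k(L)\Big],\qquad L=\nu+\Phi(x^{-i}).\tag{4}$$
Here $x^{-i}$ is $x$ with block $i$ set to zero.

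**Lemma 2.** *There is an absolute constant $c_0\in(0,\frac1{12}]$ with the following property. Suppose $\lambda\le\frac1{12}$ and that, whenever $k\in\mathcal K$ is active at $L$,*
$$\tfrac12\Lambda_k\le L\le2\Lambda_k,\quad|L\vartheta'(L)|\le\delta_k^{-1},\quad|L^2\vartheta''(L)|\le\delta_k^{-2},\quad\ell(L)\le c_0\epsilon\delta_k^3.\tag{5}$$
*Then (4) is a $(1,\epsilon)$-instance with $x^\star=0$ and $F^\star=\nu$.*

*Proof.* Since $|R\sin(v/R)|\le|v|$, each bracket in (4) is at least $-\frac12b_k(L)^2$. Hence $f\ge0$. Averaging over the sign gives
$$F(x)=\nu+\frac1M\sum_{i=1}^M\Big[\Phi(x^{-i})+\tfrac12\sum_k\kappa_k(x^i_k)^2\Big].\tag{6}$$
This function is convex and attains its minimum $\nu$ at $0$.

It remains to bound the curvature. By (5), each $b_k$ is smooth with compact support in $(0,\infty)$. Thus $f$ has a locally Lipschitz gradient, and it suffices to bound its second derivative almost everywhere on each line.

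Split the direction of the line into its $i$-th block $p$ and the remainder $q$. Dots denote derivatives along the line. Lemma 1(a) gives
$$\dot L^2\le8\ell(L)L\|q\|^2,\qquad0\le\ddot L\le6\ell(L)\|q\|^2.$$
If $k$ is inactive, then $b_k$ and its derivatives vanish. If $k$ is active, (5) gives, for an absolute constant $C_1$,
$$|b_k|\le\delta_kR_k,\qquad|b_k'|\le\frac{C_1}{\delta_kL^{1/2}},\qquad|b_k''|\le\frac{C_1}{\delta_k^2L^{3/2}},\qquad R_k\le\frac{3\sqrt L}{\delta_k}.$$
The second derivative of $R_k\sin(x^i_k/R_k)b_k(L)$ is therefore at most, in absolute value,
$$\frac{|b_k|}{R_k}p_k^2+2|p_kb_k'\dot L|+R_k\big(|b_k''|\dot L^2+|b_k'|\ddot L\big)\le2\delta_kp_k^2+\frac{C_2\ell(L)}{\delta_k^3}\|q\|^2.$$
Here $C_2$ is absolute, and we used $2|p_kb_k'\dot L|\le\delta_kp_k^2+(b_k'\dot L)^2/\delta_k$.

Take $c_0=\min\{\frac1{12},\frac1{4C_2}\}$. Summing over the at most two active types gives
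$$\sum_k\kappa_k(1-2\delta_k)p_k^2-\tfrac\epsilon2\|q\|^2\le\ddot f\le\sum_k\kappa_k(1+2\delta_k)p_k^2+\big(6\lambda+\tfrac\epsilon2\big)\|q\|^2.$$
The left side is at least $-\epsilon\|q\|^2$, and the right side is at most $\|p\|^2+\|q\|^2$. ∎

We always start with $x_1^i=0$ for $i\ge1$, and take $M\ge2T^2/\zeta$. The *reference trajectory* is SGD with samples $z_t=(t,-1)$. Along it, define
$$L_t=\nu+\Phi(x_t),\qquad Y_t=\nu+N(x_t),\qquad S_t=\sum_{i=0}^{t-1}\bar w_i^2.$$
Here $\bar w_0=w_\circ$, and for $t\ge1$, $\bar w_t$ is the largest weight of a type active at $L_t$ (zero if there is none).

**Lemma 3.** *On the reference trajectory, block $t\ge1$ is zero in $x_1,\dots,x_t$ and equals $\gamma(\kappa_kb_k(L_t))_k$ in $x_{t+1}$. From then on, $\bar w_t$ is a cap for it, and $N^t$ changes by at most $\gamma\bar w_t^2$ per step. The latter two statements hold for block $0$ from the start.*

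*Moreover, with probability at least $1-\zeta$, the random SGD trajectory satisfies*
$$F(x_T)-F^\star\ge\tfrac12(L_T-\nu).$$

*Proof.* If $x^i=0$, then $\nabla f(x;i,s)$ equals $s(\kappa_kb_k(L))_k$ on block $i$ and agrees with $\nabla\Phi(x)$ elsewhere. By Lemma 1(b), a step along $\nabla\Phi$ creates no new nonzero coordinates. It moves a block with cap $\bar w$ by at most $\gamma\bar w$, and so changes that block's weighted norm by at most $\gamma\bar w^2$. This proves the first part.

With probability at least $1-T^2/M$, the sampled block indices are distinct. On this event, the random trajectory equals the reference trajectory up to permuting and negating blocks. These operations preserve $\Phi$. At least $M/2$ of the blocks $1,\dots,M$ of $x_T$ are zero, so (6) gives the claim. ∎

### 4.2 Proof of Theorem 1

Let $p=2/\gamma\ge2$, so that $p-1=1/a$. Define
$$\lambda=\frac{c_0\epsilon}2,\qquad G(y)=\lambda y^p(1+y^{1/7}),\qquad W(y)=G(y)\sqrt{2/y},\qquad y_0=(32\lambda T)^{-a}.$$
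The function $G$ is increasing and convex, and will be our upper bound on $S_t$. Use the family (4) with
$$\vartheta(L)=L^{-1/6},\quad\Lambda_k=k^{-6},\quad\delta_k=1/k,\quad w_k=W(\Lambda_k),\quad w_\circ^2=G(y_0),$$
and $\mathcal K=\{10,\dots,\lceil2y_0^{-1/6}\rceil\}$.

If $k\ge10$ is active at $L$, then $(k+1)^{-6}<L<(k-1)^{-6}$, so $L/\Lambda_k\in[\frac12,2]$. Also,
$$|L\vartheta'|=\vartheta/6\le k,\qquad|L^2\vartheta''|=7\vartheta/36\le k^2,\qquad\ell(L)\le2\lambda k^{-3}.$$
Thus (5) holds and Lemma 2 applies. The next lemma shows that the level grows as predicted in Section 2.2.

**Lemma 4.** *There is $\bar y\in(0,1)$, depending only on $\gamma$, such that the following holds. If $y_0\le Y_t\le\bar y$ and $S_t\le G(Y_t)$, then*
$$L_t\ge\tfrac12Y_t,\qquad\tfrac\gamma2G(Y_t)\le Y_{t+1}-Y_t\le4\gamma G(Y_t),\qquad S_{t+1}\le G(Y_{t+1}).$$

*Proof.* Put $y=Y_t$, and write $A\approx B$ when $A=B(1+O(y^{1/6}))$. We take $\bar y$ sufficiently small throughout.

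Since $S_t/\lambda\le2y^2\le1$, Lemma 1(c) gives $y-2y^{4/3}\le L_t\le y$. This proves the first assertion. It also shows that every active integer satisfies $k\approx y^{-1/6}$. In particular, $10\le k\le2y^{-1/6}$, so $k\in\mathcal K$.

For these $k$, we have $\kappa_k\approx1$ and $\Lambda_k\approx y$. Since $|d\ln W/d\ln y|\le p$, also $w_k\approx W(y)$. By Lemma 3, the new block contributes
$$N^t(x_{t+1})\approx\gamma W(y)\sqrt{2y}=2\gamma G(y).$$
The contribution of the old blocks changes by at most $\gamma S_t\le\gamma G(y)$. Hence
$$(1-Cy^{1/6})\,\gamma G(y)\le Y_{t+1}-y\le(3+Cy^{1/6})\,\gamma G(y),$$
which proves the second assertion.

For the third, note that $yG'(y)/G(y)\ge2/\gamma+y^{1/7}/14$ when $y\le1$. By convexity of $G$,
$$G(Y_{t+1})-G(y)\ge G'(y)(Y_{t+1}-y)\ge\Big(1+\frac{\gamma y^{1/7}}{28}\Big)(1-Cy^{1/6})\,\frac{2G(y)^2}{y}.$$
On the other hand,
$$S_{t+1}-S_t=\bar w_t^2\le(1+Cy^{1/6})\,\frac{2G(y)^2}{y}.$$
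For small $y$, the term $y^{1/7}$ dominates $y^{1/6}$. So $S_{t+1}-S_t\le G(Y_{t+1})-G(y)$, as required. ∎

It remains to place the peak at time $T$. For $y_1\in[y_0,\bar y]$, use one of two initializations:

- for part (i), take $\nu=0$ and $x_1^0=y_1/w_\circ$;
- for part (ii), take $\nu=y_1$ and $x_1^0=0$.

In both cases $Y_1=y_1$ and $S_1=G(y_0)\le G(Y_1)$. By induction, Lemma 4 applies for as long as $Y_t\le\bar y$. At each such step,
$$\tfrac\gamma2\lambda Y_t^p\le Y_{t+1}-Y_t\le8\gamma\lambda Y_t^p\le Y_t.$$
Since $\gamma(p-1)\le2$, the mean value theorem gives
$$c\lambda\le Y_t^{1-p}-Y_{t+1}^{1-p}\le16\lambda.\tag{7}$$

The assumption $T\ge C/\epsilon$ lets us require $16\lambda T\ge\bar y^{1-p}$. Since $y_0^{1-p}=32\lambda T$, we then have $y_0<\bar y$. By (7), the choice $y_1=y_0$ gives $\max_{t\le T}Y_t<\bar y$, while $y_1=\bar y$ gives $\max_{t\le T}Y_t\ge\bar y$.

The reference trajectory depends continuously on $y_1$, so some $y_1$ makes this maximum exactly $\bar y$. For that choice, Lemma 4 applies at every $t\le T$. The sequence $Y_t$ is then increasing, so $Y_T=\bar y$ and $L_T\ge\bar y/2$. Summing (7) gives $y_1^{1-p}\ge c\lambda(T-1)$, and hence
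$$y_1\le Cy_0\le C(\epsilon T)^{-a}.$$

For part (i), Lemma 3 gives $F(x_T)\ge\bar y/4$ with probability at least $1-\zeta$, while
$$D^2=\frac{y_1^2}{G(y_0)}\le\frac{Cy_0^{2-p}}\lambda=32CTy_0=O\big(T(\epsilon T)^{-a}\big).$$
For part (ii), $F^\star=y_1\le C(\epsilon T)^{-a}\le\bar y/4$ once $\epsilon T$ is large. Lemma 3 gives $F(x_T)-F^\star\ge\bar y/8$ with probability at least $1-\zeta$. Since $\bar y$ depends only on $\gamma$, both parts follow. ∎

### 4.3 Proof of Theorem 2

Here each block lasts about $m$ steps. Over that time, its contributions to the level sum to about $\gamma$ times the level that created it. For $\gamma>1$, this forces exponential growth.

Let $\theta=(\gamma-1)/4$, $\delta=\theta/14$, $\lambda=c_0\epsilon\delta^3$ and $m=\lceil1/(\delta\lambda)\rceil=\Theta(1/\epsilon)$. Use (4) with
$$\vartheta(L)=\frac{\ln L}\delta,\quad\Lambda_k=e^{\delta k},\quad\delta_k=\delta,\quad w_k=\frac{\sqrt{2\Lambda_k}}m,\quad w_\circ^2=\frac1m,\quad\mathcal K=\{0,\dots,\bar k\}.$$
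Condition (5) holds because $e^\delta<2$, $|L\vartheta'|=|L^2\vartheta''|=1/\delta$, and $\ell\le\lambda$.

For part (i), take $\nu=0$ and $w_\circ x_1^0=1/\theta+3$. For part (ii), take $\nu=1/\theta$ and $x_1=0$. In both cases $L_t\ge1/\theta$ for $t\le m$. This is immediate in part (ii). In part (i), Lemma 3 gives $N^0(x_t)\ge1/\theta+1$, and Lemma 1(c) with $B=\{0\}$ loses at most $1$.

Since $\bar w_t\le2\sqrt{L_t}$ and $L_t\le Y_t$, Lemma 3 gives $Y_{t+1}+S_{t+1}\le11(Y_t+S_t)$ for every choice of $\bar k$. We may therefore fix $\bar k$ so that $\vartheta(L_t)\le\bar k$ for all $t\le T$. Then all integers active at $L_t$ lie in $\mathcal K$ whenever $L_t\ge1$.

Consider a step $r$ with $L_r\ge1$. Its active weights lie within a factor $e^{\delta/2}$ of $\sqrt{2L_r}/m$. By Lemma 3, block $r$ starts with weighted norm at least $(1-3\delta)\,2\gamma L_r/m$ and loses at most $(1+2\delta)\,2\gamma L_r/m^2$ per step. Also, $\bar w_r^2/\lambda\le4\delta L_r/m$. For $1\le j\le m$, it follows that
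$$N^r(x_{r+j})-\frac{\bar w_r^2}\lambda\ge\frac{2\gamma L_r}m\Big(1-7\delta-\frac{j-1}m\Big).$$

Let $t>m$, and suppose the previous $m$ levels are at least $1$. Apply Lemma 1(c) to those blocks $r=t-j$ for which the right side above is positive. Using $\max\{v,v^{2/3}\}\le v+1$, we obtain
$$L_t\ge-1+\sum_{j=1}^mq_jL_{t-j},\qquad q_j=\frac{2\gamma}m\Big(1-7\delta-\frac{j-1}m\Big)_+.$$
Comparison with an integral gives
$$\sum_jq_j\ge\gamma(1-7\delta)^2\ge\gamma-28\delta=1+2\theta.$$
Thus, if the previous $m$ levels are at least $H\ge1/\theta$, then $L_t\ge(1+\theta)H$. By induction,
$$L_T\ge\theta^{-1}(1+\theta)^{\lfloor(T-1)/m\rfloor}.$$

For $T\ge C/\epsilon$, Lemma 3 now gives $F(x_T)-F^\star\ge ce^{c\epsilon T}$ with probability at least $1-\zeta$. In part (i), $D^2=m(1/\theta+3)^2=O(T)$. In part (ii), $F^\star=1/\theta=O(1)$. ∎

### 4.4 Proof of Theorem 3

We use $F_t$ and $u_t$ from Section 3.1. The plan is to find one good iterate among the last $n$, and then show that the risk grows by at most a polylogarithmic factor after it.

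We need two one-step inequalities. Fix a loss $f$ and points $x,y$, and write $g=\nabla f(x)$ and $g'=\nabla f(y)$. The function $f+\frac\epsilon2\|\cdot\|^2$ is convex and $(1+\epsilon)$-smooth. The standard lower bound for such functions, together with $\|g-g'\|\le\|x-y\|$, gives
$$\begin{aligned}f(y)-f(x)-\langle g,y-x\rangle&\ge\frac{\|g-g'+\epsilon(x-y)\|^2}{2(1+\epsilon)}-\frac\epsilon2\|x-y\|^2\\&\ge\tfrac12\|g-g'\|^2-2\epsilon\|x-y\|^2.\end{aligned}\tag{8}$$
Combine (8) with (2) and Young's inequality $\|g-g'\|^2\ge\frac\gamma2\|g\|^2-\frac\gamma{2-\gamma}\|g'\|^2$. This yields
$$\|x-\gamma g-y\|^2\le(1+8\epsilon)\|x-y\|^2-\gamma(2-\gamma)f(x)+\tfrac{4\gamma}{2-\gamma}f(y).\tag{9}$$
Adding (8) to its copy with $x$ and $y$ exchanged yields
$$\|(x-\gamma g)-(y-\gamma g')\|^2\le(1+16\epsilon)\|x-y\|^2-\gamma(2-\gamma)\|g-g'\|^2.\tag{10}$$

**Lemma 5 (long time scales).** *We have*
$$\min_{T-n<r\le T}F_r\le C\Big(\frac{D^2}T+F^\star\Big)\cdot\begin{cases}(T/n)^a,&\gamma\le1,\\(T/n)\,e^{8\epsilon T},&\gamma>1.\end{cases}$$

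*Proof.* First let $\gamma<1$. Set $\alpha=\frac{1-\gamma}{2-\gamma}$, so that $\frac\alpha{1-\alpha}=1-\gamma$ and $1-2\alpha=a$. For $0\le t\le T$, let
$$\tau_t=T-t+n+1,\qquad v_t=\tau_t^{-\alpha},\qquad V_t=\sum_{s=t}^Tv_s.$$
Define comparators by $v_t\hat x_t=v_0x^\star+\sum_{s=1}^t(v_s-v_{s-1})x_s$. They satisfy $v_t(x_t-\hat x_t)=v_{t-1}(x_t-\hat x_{t-1})$.

Apply (3) with $y=\hat x_t$, multiply by $v_t^2$, and sum. The distances telescope. Jensen's inequality for $F(\hat x_t)$ and the bound $u_t^2\le2F_t$ give
$$\sum_{t=1}^T\big[(1-\gamma)v_t^2-(v_t-v_{t-1})V_t\big]F_t\le\frac{v_0^2D^2}{2\gamma}+v_0V_1F^\star\le CT^a\Big(\frac{D^2}T+F^\star\Big).$$
The last step uses $v_0\le T^{-\alpha}$ and $V_1\le2T^{1-\alpha}$. Next,
$$v_t-v_{t-1}\le\alpha\tau_t^{-\alpha-1},\qquad V_t\le\frac{\tau_t^{1-\alpha}-n^{1-\alpha}}{1-\alpha}.$$
So each bracket is at least $(v_t-v_{t-1})n^{1-\alpha}\ge0$. The last $n$ brackets sum to at least
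$$n^{1-\alpha}\big((n+1)^{-\alpha}-(2n+1)^{-\alpha}\big)\ge cn^a,$$
which proves the claim for $\gamma<1$.

Now let $\gamma\ge1$ and $d_t=\mathbb E\|x_t-x^\star\|^2$. Sum (9) with $y=x^\star$ over the last $n$ steps. Since $\epsilon n\le1$,
$$\sum_{t=T-n+1}^TF_t\le C\max_{t\le T}d_t+CnF^\star.$$
For $\gamma=1$, (3) gives $d_t\le D^2+2TF^\star$. For $\gamma>1$, (9) gives $d_t\le e^{8\epsilon T}(D^2+CTF^\star)$. Dividing by $n$ finishes the proof. ∎

The last lemma adapts the argument of Schliserman and Koren (2026). Over $n$ steps, the expansion factors in (9) and (10) accumulate only to a constant.

**Lemma 6 (short time scales).** *For $T-n<r\le T$, we have $F_T\le C\ln^3(en)\,F_r$.*

*Proof.* Let $1\le h\le T-r$. Iterating (9) with $y=x_r$ gives $\mathbb E\|x_{r+h}-x_r\|^2\le ChF_r$.

Run two copies of SGD from $x_r$ and $x_{r+h}$ with the same fresh samples. After $j$ steps, they have the laws of $x_{r+j}$ and $x_{r+h+j}$. By (10), their squared gradient differences over $n$ steps sum to at most $C\|x_{r+h}-x_r\|^2$. The triangle inequality in $L^2$ then gives
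$$\sum_{t=r}^{T-h}(u_{t+h}-u_t)^2\le ChF_r.$$
Consequently, if an integer interval $I$ and its shift by $h\le|I|$ both lie in $[r,T]$, the averages of $u$ over them differ by at most $C\sqrt{F_r}$.

Given $t\in[r,T]$, choose $J$ with $2^J\le t-r+1<2^{J+1}$. Consider the chain of intervals
$$\{r\},\ [r,r+2),\ \dots,\ [r,r+2^J),\ (t-2^J,t],\ \dots,\ (t-2,t],\ \{t\}.$$
Each move doubles an interval, shifts it by at most its length, or halves it. So consecutive averages differ by at most $C\sqrt{F_r}$. Since $u_r^2\le2F_r$, we conclude that
$$U:=\max_{r\le t\le T}u_t^2\le C\ln^2(en)F_r.$$

Finally, let $A_j$ be the average of $F_{T-j+1},\dots,F_T$. Summing (3) with $y=x_{T-j}$ gives $A_{j+1}\le F_{T-j}+U$ for $0\le j\le T-r$. As $jA_j=(j+1)A_{j+1}-F_{T-j}$, we get $A_j\le A_{j+1}+U/j$ for $1\le j\le T-r$. Therefore
$$F_T=A_1\le A_{T-r+1}+U\ln(en)\le F_r+U+U\ln(en).\qquad∎$$

Theorem 3 follows from Lemmas 5 and 6, since $T/n\le1+2\epsilon T$. ∎
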